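# Instance-Optimal Memory Efficient Testing of Discrete Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing identity to a known distribution $q$ from a stream of $N$ samples, using $m$ bits of memory. Diakonikolas, Gouleakis, Kane and Rao determined the tradeoff for the worst-case $q$ in a restricted range of parameters. They asked for an instance-optimal bound and for the effect of multiple passes. For every $q$, every $N$ and every $m\ge C\log N$, we determine the smallest distance testable in one pass, up to an absolute constant. We also show that $r$ passes with $m$ bits are worth between $\Omega(rm)$ and $O(rm\log N)$ bits in one pass, again for every $q$. The logarithm in this comparison cannot be removed.

## 1 Introduction

### 1.1 Background

Identity testing asks whether samples come from a known distribution $q$ on $[n]$ or from one that is $\epsilon$-far from it. The main result of Diakonikolas, Gouleakis, Kane and Rao [DGKR19] concerns one-pass testers with $m$ bits of memory. For the uniform distribution $U_n$, in a restricted range of parameters, they show that the sample complexity is $\Theta(n\log n/(m\epsilon^4))$. A reduction of Goldreich [Gol16] extends the upper bound to every $q$.

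Without a memory constraint, many distributions are much easier to test than $U_n$, and Valiant and Valiant [VV17] characterized the dependence on $q$. Two open problems of [DGKR19] are to find a streaming analogue of this characterization and to determine what additional passes can do. We solve the first up to constant factors and the second up to one logarithmic factor in the memory.

**Computational Model.** An $r$-pass algorithm reads the same $N$ i.i.d. samples $r$ times in the same order, and keeps $m$ bits between samples. Its update rule may depend on $q$, the pass and the position, and may toss coins. Our lower bounds also allow a free read-only random string. Our algorithms pay for the seeds they store. Running time is not restricted.

### 1.2 Our Contributions

Let $\epsilon_r^*(q,N,m)$ be the smallest $\ell_1$ distance at which such an algorithm can test identity to $q$ (see Section 2). Sort $q_1\ge\dots\ge q_n$, and put
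$$\lambda_i=Nq_i,\qquad h(\lambda)=\min\{1,\lambda\}\,(1+|\ln\lambda|),\qquad h(0)=0.$$
Define
$$\rho_0(q,N)=\max\Big\{\sum_{i\ge2}q_i\eta_i:\ \eta_i\in[0,1],\ \sum_{i\ge2}\lambda_i^2\eta_i^4\le1\Big\},$$
$$\rho_1(q,N,m)=\sum_{i\ge2}\min\Big\{q_i,\ \sqrt{\frac{q_i}{N}}\Big(\frac{h(\lambda_i)}{m}\Big)^{1/4}\Big\},\qquad \rho(q,N,m)=\frac1N+\rho_0+\rho_1.$$
The sum $1/N+\rho_0$ is a form of the known rate with unlimited memory. The term $\rho_1$ is the cost of the memory constraint. Throughout, $C$, $c$ and all implied constants are absolute.

**Theorem 1 (One pass).** For every $q$, $N\ge2$ and $m\ge C\log N$,
$$\epsilon_1^*(q,N,m)=\Theta\big(\rho(q,N,m)\big).$$
The lower bound holds for every $m\ge1$.

**Theorem 2 (Multiple passes).** For every $q$, $N\ge2$, $m\ge C\log N$ and $r\ge1$,
$$c\,\rho(q,N,rm\ln N)\ \le\ \epsilon_r^*(q,N,m)\ \le\ C\,\rho(q,N,rm).$$

**Theorem 3 (The logarithm is necessary).** If $2\le N\le n^{0.9}$, $m\ge C\log n$ and $r\ge C\log\log n$, then
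$$\epsilon_r^*(U_n,N,m)=\Theta\Big(\min\Big\{1,\ \frac{n^{1/4}}{\sqrt N}+\Big(\frac{n}{rmN}\Big)^{1/4}\Big\}\Big).$$
The lower bound holds for every $r\ge1$.

The rate with unlimited memory does not determine the streaming rate. For $q_i\propto i^{-5/3}$ and $n\ge N$, Theorem 1 gives $\Theta(N^{-1/2}+N^{-2/5}m^{-1/4})$. With unlimited memory this distribution is as easy to test as a fair coin, but attaining that rate takes $\Theta(N^{2/5})$ bits.

Table 1 compares the special case $q=U_n$ with earlier bounds.

| Setting | Earlier lower bound | Earlier upper bound | Theorems 1–3 |
|---|---|---|---|
| One pass, $N\le n$ | $\frac{n}{N\epsilon^2}$; also $\frac{n\log n}{N\epsilon^4}$ if $N<n^{0.9}$ and $m\ge N^2/n^{0.9}$ | $\frac{n\log n}{N\epsilon^4}$ | $\Theta\big(\frac{n\log(2n/N)}{N\epsilon^4}\big)$ |
| One pass, $N\ge n$ | $\frac{n}{N\epsilon^2}$ | $\frac{n^2\log N}{N^2\epsilon^4}$ | $\Theta\big(\frac{n^2\log(2N/n)}{N^2\epsilon^4}\big)$ |
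| $r$ passes, $N\le n^{0.9}$ | $\tilde\Omega\big(\frac{n}{rN\epsilon^2}\big)$ | as for one pass | $\Omega\big(\frac{n}{rN\epsilon^4}\big)$, tight for $r\ge C\log\log n$ |

*Table 1: Memory for uniformity testing when $\epsilon\le c$ and $N\ge C\sqrt n/\epsilon^2$, ignoring an additive $O(\log N)$. The earlier one-pass bounds are from [DGKR19, CY24], and the multi-pass lower bound is from [LL25].*

### 1.3 Overview of our Approach

**Identity Testing Algorithms.** Storing a count with mean $\lambda$ costs about $h(\lambda)$ bits. A relative deviation $\eta$ in that bin contributes $\lambda^2\eta^4$ to the squared signal-to-noise ratio of a chi-squared test. We track a random set of bins, with inclusion probabilities that balance these two quantities. A deviation concentrated on a few bins may escape this set, so we detect it with a separate small sketch.

**Information-Theoretic Lower Bounds.** An interpolation argument shows that a successful tester correlates with a quadratic statistic under some product measure. In one pass, this correlation is controlled by the Fisher information of the memory state. We bound that information with the weights $h$, using Hardy's inequality to obtain the logarithm for heavy bins.

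With several passes, the state depends on later samples and that argument fails. We show instead that almost all the variance of the statistic survives conditioning on the states at the ends of the passes.

### 1.4 Related Work

**Distribution Testing.** Instance-optimal rates with unlimited memory appear in [VV17, BCG19, BW19, CC20]. A reduction giving $q$-dependent upper bounds under local constraints appears in [ACT20]. We use the paired perturbations of [Pan08, VV17], a reweighting of the corrected chi-squared statistic of [VV17], and the sketch of [AMS99].

**Inference with Limited Memory.** Canonne and Yang [CY24] simplified and extended the algorithms of [DGKR19]. Berg, Ordentlich and Shayevitz [BOS22] studied memory when samples are unlimited. Li and Lyu [LL25] proved the multi-pass bound in Table 1.

Several of our techniques have precedents.

- Lemma 8 is a form of the coin problem bound of Braverman, Garg and Woodruff [BGW20], linear in the retained variance. Its information cost is modeled on theirs.
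- Reducing an advantage to second derivatives is in the spirit of [RT19].
- Fisher information under communication constraints is studied in [BHO20, HLPS19]. The tensorization in [HLPS19] motivated our multi-pass argument.
- For one-pass entropy estimation, Lyu and Huang [LH26] use two related devices. They subtract products of prediction errors, and they charge a sample just before its bin recurs.
- Section 3.3 follows the filtering idea of protocols for sparse set disjointness [HW07, ST13].

### 1.5 Organization

Section 2 fixes notation. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 lists open problems.

## 2 Preliminaries

**Notation.** We assume $n\ge2$, and write $x\lesssim y$ for $x=O(y)$. The function $h$ is nondecreasing. Directly from the definitions, for $K\ge1$,
$$\rho(q,N/K,m/K)\le K\rho(q,N,m).\tag{1}$$

**Distribution Testing.** An algorithm tests identity to $q$ at distance $\epsilon$ if it answers YES when $p=q$ and NO when $\|p-q\|_1\ge\epsilon$, each with probability at least $2/3$. Here $p$ is the distribution of the samples. The quantity $\epsilon_r^*(q,N,m)$ is the infimum of the distances achievable with $r$ passes, $N$ samples and $m$ bits. It is at most $2$.

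## 3 Memory Efficient Identity Testing

### 3.1 Testing Identity via Subsampled Counts

Fix a parameter $\bar m\ge1$ and write $\rho=\rho(q,N,\bar m)$. We may assume $\rho\le1/2$, since otherwise testing at distance $C\rho$ is vacuous. In particular $N\ge2$.

The tester reads $\mathrm{Poi}(N)$ samples, so the counts $X_i\sim\mathrm{Poi}(Np_i)$ are independent. It answers NO if this requires more than $100N$ samples, which happens with probability at most $0.01$.

For $i\ge2$ with $q_i>0$, let
$$\alpha_i=(N^2q_i\rho)^{-1/3},\qquad \beta_i=\Big(\frac{h(\lambda_i)}{\bar m\lambda_i^2}\Big)^{1/4},\qquad \eta_i=\min\{1,\max\{\alpha_i,\beta_i\}\},$$
$$\pi_i=q_i\eta_i/\rho,\qquad s_i=\lambda_i^2\eta_i^4.$$
Let $G$ be the set of these $i$ with $\eta_i<1$.

**Claim 4.** We have $\sum_i\pi_i\le2$. For $i\in G$, we have $s_i\ge\max\{\pi_i,h(\lambda_i)/\bar m\}$ and $q_i>N^{-2}$.

*Proof.* The second statement follows from $1>\eta_i\ge\max\{\alpha_i,\beta_i\}$.

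For the first, put $\eta_i'=\min\{1,\alpha_i\}$ and $D=\sum_iq_i\eta_i'$. Then $\sum_i\lambda_i^2\eta_i'^4\le D/\rho$. If $D>\rho$, the vector $(\rho/D)^{1/4}\eta'$ is feasible for $\rho_0$ and has value greater than $\rho$, which is impossible. So $D\le\rho$. Also $\sum_iq_i\min\{1,\beta_i\}=\rho_1\le\rho$. ∎

For $i\in G$, round $\pi_i/s_i$ and $\sqrt{\pi_i/\lambda_i}=\sqrt{\eta_i/(N\rho)}$ up to integer powers of two. Call the results $x_i$ and $\omega_i$. Both lie in $[N^{-2},1]$.

> **Algorithm Subsampled-Identity**$(p,q,N,\bar m)$
>
> 1. If $Z_0=\sum_{i\ge2}(X_i-\lambda_i)$ exceeds $10N\rho$, return NO.
> 2. Choose 20 independent vectors $\sigma$ of 4-wise independent uniform signs. If $Z_1=\sum_{i\in G}\sigma_i\omega_i(X_i-\lambda_i)$ has $|Z_1|>200$ for any of them, return NO.
> 3. Choose $W\subseteq G$ by including each $i$ with probability $x_i$, pairwise independently. Compute $Z_2=\sum_{i\in W}\eta_i^2\big((X_i-\lambda_i)^2-X_i\big)$ to within $\pm1$. If the result exceeds $31$, return NO.
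> 4. Return YES.

**Theorem 5.** The algorithm distinguishes $p=q$ from $\|p-q\|_1\ge C\rho$ with probability at least $0.9$.

*Proof.* Put $y_i=N(p_i-q_i)$. The Poisson moment formulas show that $(X_i-\lambda_i)^2-X_i$ has mean $y_i^2$ and variance
$$2(\lambda_i+y_i)^2+4(\lambda_i+y_i)y_i^2.\tag{2}$$
Let $S=\sum_{i\in W}s_i$. Claim 4 gives $\mathbf ES\le4$.

Let $\nu=\sum_{i\ge2}\lambda_i$. We have $\nu\le(N\rho)^2$. If $\nu\le1$, this holds because $N\rho\ge1$. Otherwise the constant vector $\nu^{-1/2}$ is feasible for $\rho_0$ and has value $\sqrt\nu/N$.

**Completeness Analysis.** If $p=q$, then $Z_0,Z_1,Z_2$ are centered, with variances at most $(N\rho)^2$, $8$ and $8$. By Chebyshev's inequality, the total error, including the cutoff, is at most $0.01+0.01+0.004+0.009$.

**Soundness Analysis.** The indices $i\ge2$ outside $G$ have $q$-mass at most $2\rho$. With $L=\sum_{i\in G}|y_i|/(N\rho)$, this gives
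$$\|p-q\|_1=2\sum_i(q_i-p_i)_+\le2(q_1-p_1)_++4\rho+2L\rho.$$
So either $q_1-p_1\ge L_0\rho$ or $L\ge L_0$, where we can make the constant $L_0$ as large as we wish.

In the first case, $Z_0$ has mean $y\ge L_0N\rho$ and variance $\nu+y\le2y^2/L_0$. Step 1 rejects with probability $1-O(1/L_0)$.

In the second case, call $i\in G$ *large* if $\eta_i^2y_i^2>L$, and *small* otherwise.

*Case I: large indices carry at least half of $\sum_G|y_i|$.* Then
$$\sum_G\omega_i^2y_i^2\ge\sum_{i\text{ large}}\frac{\eta_iy_i^2}{N\rho}\ge\frac{L^{3/2}}2.$$
By the Paley–Zygmund inequality, each sign vector satisfies $(\sum_G\sigma_i\omega_iy_i)^2\ge L^{3/2}/8$ with probability at least $3/16$. Given the signs, $Z_1$ has variance $\sum_G\omega_i^2(\lambda_i+y_i)\le8+4L$. Step 2 therefore fails to reject with probability at most $(13/16)^{20}+O(L^{-1/2})<0.1$.

*Case II: small indices carry at least half.* Let $\mu=\sum_W\eta_i^2y_i^2$, and let $\mu'$ be the part due to small indices. By Cauchy–Schwarz and pairwise independence,
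$$\mathbf E\mu'\ge\sum_{i\text{ small}}\frac{y_i^2}{(N\rho)^2\pi_i}\ge\frac{L^2}8,\qquad \mathbf{Var}\,\mu'\le L\,\mathbf E\mu'.$$
Except with probability $32/L+0.01$, we thus have $\mu\ge L^2/16$ and $S\le400$.

Given $W$, the mean of $Z_2$ is $\mu$. By (2) and $\eta_i\le1$, its variance is at most $4(S+\mu+\sqrt S\,\mu+\mu^{3/2})$. For $W$ as above, Step 3 rejects with probability $1-O(1/L)$. ∎

### 3.2 Streaming Implementation

We take $\bar m=rm$, where $m\ge\log_2N$, and implement the tester in $r$ passes with $O(m)$ bits. By (1), this proves the upper bounds of Theorems 1 and 2.

Every $i\in G$ is at most $N^2$. So the seeds, the counters for Steps 1 and 2, and an accumulator for $Z_2$ with precision $N^{-3}$ take $O(\log N)$ bits. It remains to obtain the counts on $W$.

Order $W$ increasingly. We store the counts on an interval of $W$ as a list of its nonzero entries. Each entry is a pair (gap, count). The gap is the distance within $W$ from the previous nonzero entry, or from the position just before the interval. Define the *cost* of an entry as
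$$1+\log_2(\text{gap})+\log_2(\text{count})=O(\log N).$$
Elias codes store the list in at most twice its total cost. The total cost never decreases when a sample arrives, because $a+b\le2ab$ for $a,b\ge1$.

Suppose $p=q$, and consider the final list for all of $W$. Entry $i$ is nonzero with probability $u_i=1-e^{-\lambda_i}=\Theta(\min\{1,\lambda_i\})$. Its gap is independent of $X_i$ and has mean at most $1/u_i$, because earlier bins are at least as heavy. By Jensen's inequality, its expected cost is at most
$$u_i\big(1+\log_2(\lambda_i/u_i^2)\big)=O(h(\lambda_i)).$$
Claim 4 gives $\sum_Gx_ih(\lambda_i)\le4\bar m$. The full list therefore has expected cost at most $C'rm$.

Let $B=200C'm$, enlarging $C'$ so that every entry costs at most $B/2$. Each pass starts with a window consisting of the unprocessed part of $W$. While the list costs more than $B$, delete its last entry and end the window just before that entry. At the end of the pass the counts in the window are exact, and we add their contribution to $Z_2$.

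If the window was shortened, the list cost more than $B/2$ just after the last deletion. By monotonicity, this window accounts for more than $B/2$ of the cost of the full list. Hence $r$ passes suffice unless the full cost exceeds $100C'rm$. If they do not suffice, we answer NO. This preserves soundness and adds at most $0.01$ to the completeness error. ∎

### 3.3 Uniformity Testing with Many Passes

We now prove the upper bound of Theorem 3. Let $q=U_n$, $\lambda=N/n\le1$ and $\bar m=rm\,h(\lambda)/\lambda$. Then
$$\rho\lesssim n^{1/4}/\sqrt N+(n/(rmN))^{1/4},\qquad \mathbf E|W|\le4rm/\lambda.$$
Answer NO if $|W|>400rm/\lambda$. Since $(X-\lambda)^2-X=X(X-1)-2\lambda X+\lambda^2$, it suffices to find $\sum_WX_i$ and those counts that are at least $2$.

Let $D=\lfloor\log_2(1/\lambda)\rfloor$. Split $W$ into at most $800rm$ groups of size at most $2^D$, and name the elements of each group by $D$-bit strings. A *node* of depth $d$ consists of the elements of one group with a given $d$-bit prefix. A node $v$ is *active* if its total count $X_v$ is at least $2$. Put $d_0=0$ and $d_{s+1}=\min\{D,2d_s+1\}$.

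A group is processed in stages of one pass each. Stage $0$ counts its samples in unary. Stage $s+1$ records the $d_{s+1}$-bit prefixes of the samples in active nodes of depth $d_s$. This identifies the active nodes of depth $d_{s+1}$ and their counts. Depth $D$ is reached in $O(\log\log n)$ stages.

For $v$ of depth $d$, let $Y_v=(d+1)X_v\mathbf 1[X_v\ge2]$. Stage $s+1$ uses $O(1+\sum_vY_v)$ bits for the group, where the sum is over its nodes of depth $d_s$. Stage $0$ obeys the same bound with depth $0$.

Form batches of $1600m$ groups, and run stage $s$ of batch $b$ in pass $b+s$. This takes $\lceil r/2\rceil+O(\log\log n)\le r$ passes.

When $p=q$, the count $X_v$ is Poisson with mean at most $2^{-d}$, so
$$\mathbf Ee^{Y_v/4}\le1+\sum_{x\ge2}\frac{(2^{-d}e^{(d+1)/4})^x}{x!}=1+O(4^{-d}e^{d/2}).$$
The nodes charged in one pass are disjoint, and $O(m2^d)$ of them have depth $d$. As $\sqrt e<2$, their sum satisfies $\mathbf E\exp(\sum_vY_v/4)\le e^{O(m)}$. A pass therefore exceeds a budget of $O(m)$ bits with probability at most $e^{-m}$. We answer NO on overflow. Only $O(n)$ passes are used and $m\ge C\log n$, so a union bound, Theorem 5 and a rescaling of $N$ and $m$ finish the proof. ∎

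## 4 Memory Lower Bounds for Identity Testing

### 4.1 Background from Information Theory

Information is measured in nats, so a state has entropy at most $m$. Besides the chain rule, we use these standard facts.

- **(F1)** $\mathbf E_Qf\le D(Q\|P)+\ln\mathbf E_Pe^f$ (Donsker–Varadhan).
- **(F2)** $\sum_x(\sqrt{Q(x)}-\sqrt{P(x)})^2\le D(Q\|P)$.
- **(F3)** If $\phi$ is centered and $|\phi|\le2$, then $\mathbf E[\mathbf E[\phi|Y]^2]\le8I(\phi;Y)$ (Pinsker).
- **(F4)** If $z_0=0$, then $\sum_{\ell=1}^Lz_\ell^2/\ell^2\le4\sum_{\ell=1}^L(z_\ell-z_{\ell-1})^2$ (Hardy).

### 4.2 Reduction to a Quadratic Statistic

For each $j$ with $2j\le n$ and $q_{2j}>0$, introduce a *coin* of weight $w_j=2q_{2j}$ and bias $\theta_j\in[-1/2,1/2]$. Put $\Lambda_j=Nw_j$.

The *coin stream* consists of i.i.d. pairs $\xi_t=(C_t,V_t)$. With probability $w_j$ we have $C_t=j$, and then $V_t\in\{\pm1\}$ has mean $\theta_j$. With the remaining probability, $\xi_t=(0,0)$.

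Map $(j,1)$ to bin $2j-1$ and $(j,-1)$ to bin $2j$. Map $(0,0)$ to a draw from the leftover mass of $q$, supplied by the free random string. This produces samples from a distribution $p_\theta$ with $\|p_\theta-q\|_1=\sum_jw_j|\theta_j|$. A tester thus becomes an algorithm on the coin stream with the same memory and passes.

Given $\theta$ and weights $a_j\ge0$, define
$$\phi_{t,j}=\frac{\mathbf 1[C_t=j]\,V_t}{1+\theta_jV_t},\qquad S_{t,j}=\sum_{s\le t}\phi_{s,j},\qquad \Psi=\sum_{t=1}^N\sum_ja_jS_{t-1,j}\,\phi_{t,j}.$$
Under $\theta$, the score $\phi_{t,j}$ is centered given $C_t$ and is bounded by $2$. Its variance is $\sigma_j^2=w_j/(1-\theta_j^2)\in[w_j,4w_j/3]$.

**Lemma 6.** Let $\eta_j\in[0,1/2]$ and $D=\sum_jw_j\eta_j$. Suppose $\epsilon_r^*(q,N,m)<D/8$. Then there are biases $\theta$, weights $0\le a_j\le\eta_j^2$, and a deterministic $r$-pass, $m$-bit algorithm with output $F\in\{0,1\}$ such that $|\mathbf E_\theta[F\Psi]|\ge1/4$.

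*Proof.* Let $F$ indicate that the tester accepts, and let $f(\theta)=\mathbf E_\theta F$. Draw independent $\Theta_j$ uniformly from $[-\eta_j,\eta_j]$.

The distance $\sum_jw_j|\Theta_j|$ is symmetric about $D/2$ and has variance at most $D^2/12$. By Chebyshev's inequality it is below $D/8$ with probability at most $8/27$. Hence
$$f(0)-\mathbf Ef(\Theta)\ge\frac23-\frac13-\frac23\cdot\frac8{27}>\frac18.$$

The likelihood is proportional to $\prod_t(1+\theta_{C_t}V_t)$, so $\partial_j^2f=2\mathbf E_\theta[F\sum_{s<t}\phi_{s,j}\phi_{t,j}]$. Integration by parts gives
$$\frac d{du}\mathbf Ef(u\Theta)=\sum_j\mathbf E[\Theta_j\partial_jf(u\Theta)]=\frac u2\sum_j\mathbf E\big[(\eta_j^2-\Theta_j^2)\,\partial_j^2f(u\Theta)\big].$$
The right side is $u$ times the average of $\mathbf E_{u\Theta}[F\Psi]$, with $a_j=\eta_j^2-\Theta_j^2$. Integrate over $u\in[0,1]$, and then fix $u$, $\Theta$ and the random string by averaging. ∎

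From now on $\theta$, $a$ and a deterministic algorithm are fixed. All expectations are under $\theta$, so the $\xi_t$ are independent.

**Theorem 7.** Let $\Phi=\max_ja_j^2\Lambda_j^2/h(\Lambda_j)$.

(a) For any algorithm, $\mathbf E[F\Psi]^2\le\sum_ja_j^2\Lambda_j^2$.

(b) For one pass, $\mathbf E[F\Psi]^2\lesssim m\Phi$.

(c) For $r$ passes, if $m\ge\ln N$ and $a_j=0$ whenever $w_j<N^{-2}$, then $\mathbf E[F\Psi]^2\lesssim rm\,\Phi\ln N$.

Part (a) holds because the products $\phi_{s,j}\phi_{t,j}$, $s<t$, are orthogonal, which gives
$$\mathbf E\Psi^2=\sum_t\sum_j(t-1)a_j^2\sigma_j^4.\tag{3}$$
Parts (b) and (c) are proved in Sections 4.3 and 4.4.

*Proof of the lower bounds in Theorems 1–3.* We treat the three terms of $\rho$ separately. Let $c$ be a small constant.

*The term $1/N$.* Mix $q$ with a point mass at $n$, giving the point mass weight $1/(4N)$. Since $q_n\le1/2$, the mixture is at distance at least $1/(4N)$ from $q$. The laws of $N$ samples differ by at most $1/4$ in total variation. So $\epsilon_r^*\ge1/(4N)$.

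*The term $\rho_0$.* Let $d_i$ be the summands of an optimal solution, with $d_{n+1}=0$. Take $\eta_j=c\max\{d_{2j},d_{2j+1}\}/q_{2j}$. Then $D\ge c\rho_0$ and $\sum_j\eta_j^4\Lambda_j^2\le4c^4$. Lemma 6 and (a) give $\epsilon_r^*\gtrsim\rho_0$.

*The term $\rho_1$.* Now let $d_i$ be the summands of $\rho_1(q,N,m)$, which are nonincreasing in $i$. Take $\eta_j=cd_{2j}/q_{2j}$. Then $D\ge c\rho_1$ and $\Phi\le4c^4/m$. Lemma 6 and (b) give the lower bound of Theorem 1.

For Theorem 2, replace $m$ by $rm\ln N$, set $d_i=0$ when $q_i<N^{-2}$, and use (c). The discarded summands total at most $\rho_0$, because the indicator vector of these indices is feasible for $\rho_0$. Thus $\epsilon_r^*\gtrsim\rho_1(q,N,rm\ln N)-\rho_0$, which suffices.

Theorem 3 follows from Theorem 2, since $h(N/n)\ge0.1(N/n)\ln N$ when $N\le n^{0.9}$. ∎

### 4.3 Memory Lower Bound for One Pass

We first consider a single coin.

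**Lemma 8.** Let $R_0,\phi_1,R_1,\dots,\phi_K,R_K$ be independent, with each $\phi_b$ centered and $|\phi_b|\le2$. Let $\mathcal F_b$ be generated by the variables through $R_b$. Suppose $Z_0$ is a function of $R_0$, and $Z_b$ is a function of $(Z_{b-1},\phi_b,R_b)$. Put
$$Y_b=\mathbf E[\phi_1+\dots+\phi_b\mid Z_b],\qquad I_b=\sum_{i\le b}I(\phi_i;Z_b\mid\mathcal F_{i-1}).$$
Then for every integer $L\ge1$,
$$\mathbf E[Y_K^2]\sum_{\ell=1}^L\frac1\ell\le128\Big(\sum_{b<K}I_b+L\,I_K\Big).$$

*Proof.* For $b>K$, set $Z_b=Z_K$, $Y_b=Y_K$ and $\phi_b=0$. For $b\le0$, set $Y_b=\phi_b=0$.

For $0\le i<b$, the state $Z_b$ depends on $\phi_1,\dots,\phi_i$ only through $Z_i$. So $\mathbf E[Y_bY_i]=\mathbf E[Y_b(\phi_1+\dots+\phi_i)]$, and for all $i<b$,
$$\mathbf E[Y_b(Y_b-Y_i)]=\mathbf E[Y_b(\phi_{i+1}+\dots+\phi_b)].\tag{4}$$

In the following sums, $b$ ranges from $1$ to $K+L-1$. For $0\le\ell\le L$, let $Q_\ell=\sum_b\mathbf E[Y_b(Y_b-Y_{b-\ell})]$. Telescoping the squares gives
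$$2Q_\ell=\sum_b\mathbf E(Y_b-Y_{b-\ell})^2+\ell\,\mathbf EY_K^2.\tag{5}$$
By (4) and the independence of $\phi_{b-\ell+1}$ from $Y_{b-\ell}$,
$$Q_\ell-Q_{\ell-1}=\sum_b\mathbf E[(Y_b-Y_{b-\ell})\,\phi_{b-\ell+1}].$$
The first factor is determined by $Z_b$ and $\mathcal F_{b-\ell}$. Condition on these and apply Cauchy–Schwarz, (F3) and (5):
$$(Q_\ell-Q_{\ell-1})^2\le16\,Q_\ell\sum_bI(\phi_{b-\ell+1};Z_b\mid\mathcal F_{b-\ell}).$$
Here terms with $b-\ell+1\notin[K]$ are zero. Since $|Q_\ell-Q_{\ell-1}|\ge\sqrt{Q_\ell}\,|\sqrt{Q_\ell}-\sqrt{Q_{\ell-1}}|$, summing over $\ell$ yields
$$\sum_{\ell=1}^L\big(\sqrt{Q_\ell}-\sqrt{Q_{\ell-1}}\big)^2\le16\Big(\sum_{b<K}I_b+LI_K\Big).$$
Apply (F4) to $\sqrt{Q_\ell}$, and use $Q_\ell\ge\ell\,\mathbf EY_K^2/2$ from (5). ∎

Let $M_t$ be the state after $t$ samples, and let $\mu_{t,j}=\mathbf E[S_{t,j}\mid M_t]$. Then $\mathbf E\mu_{t,j}^2$ is the Fisher information of $M_t$ about $\theta_j$.

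**Lemma 9.** For every $T\le N$,
$$\sum_j\frac{h(\Lambda_j)}{\Lambda_j}\,\mathbf E\mu_{T,j}^2\lesssim m.$$

*Proof.* With $\mathbf C=(C_1,\dots,C_T)$ held fixed, define
$$J_{t,j}=\sum_{s\le t:\,C_s=j}I(V_s;M_t\mid V_{<s}).$$
This depends only on $C_1,\dots,C_t$, and the chain rule gives $\sum_jJ_{t,j}\le m$. Put $A_j=\frac1N\sum_{t<T}\mathbf EJ_{t,j}$ and $B_j=\mathbf EJ_{T,j}$. Both $\sum_jA_j$ and $\sum_jB_j$ are at most $m$.

Fix $j$ and $\mathbf C$, and let $t_1<\dots<t_K$ be the times at which coin $j$ is flipped. In Lemma 8, take $\phi_b=\phi_{t_b,j}$, $Z_b=M_{t_{b+1}-1}$ for $b<K$, and $Z_K=M_T$. The variables $R_b$ are the intervening flips of other coins. Then $I_K=J_{T,j}$. Since $C_{t+1}$ is independent of $J_{t,j}$, averaging over $\mathbf C$ gives
$$\mathbf E\sum_{b<K}I_b=\sum_{t<T}\mathbf E\big[\mathbf 1[C_{t+1}=j]\,J_{t,j}\big]=\Lambda_jA_j.\tag{6}$$

*Case I: $\Lambda_j\ge1$.* Take $L=\lceil\Lambda_j\rceil$. Conditioning on $\mathbf C$ can only increase the second moment of a conditional mean. So Lemma 8 and (6) give $h(\Lambda_j)\mathbf E\mu_{T,j}^2\lesssim\Lambda_j(A_j+B_j)$. These coins contribute $O(m)$ in total.

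*Case II: $\Lambda_j<1$.* Put $\ell_j=h(\Lambda_j)/\Lambda_j=\ln(e/\Lambda_j)$. Write $S_{T,j}=S_j'+\zeta_j$, where $\zeta_j$ is the score of the last flip of coin $j$ up to time $T$, or zero if there is none.

Given $\mathbf C$, the state $M_T$ depends on the first $K-1$ flips only through $Z_{K-1}$. Apply Lemma 8 to these flips with $L=1$. By (6), $\mathbf E[\mathbf E[S_j'|M_T]^2]\le128\Lambda_jA_j$. Since $\ell_j\Lambda_j\le1$, these terms contribute $O(m)$.

It remains to treat the last flips. Given $\mathbf C$, they are independent, centered and bounded by $2$. The probability that all coins of a given set appear is at most the product of their $\Lambda_j$. Expanding the product over the coins of Case II, we get
$$\mathbf Ee^{\sum_ju_j\zeta_j}\le\mathbf E\prod_j\big(1+\mathbf 1[j\text{ appears}](\cosh2u_j-1)\big)\le\prod_j\big(1+\Lambda_j(\cosh2u_j-1)\big)\le e^{4\sum_ju_j^2/\ell_j}.$$
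The last step is a bound of Kearns–Saul type [KS98]. It follows by comparing power series, since $e^{1-\ell}\ell^i\le(2i)!/i!$ for $i\ge1$.

For a state $z$, let $\bar\zeta_j=\mathbf E[\zeta_j|M_T=z]$. Apply (F1) with $u_j=\ell_j\bar\zeta_j/8$ to obtain
$$\sum_j\ell_j\bar\zeta_j^2\le16\ln\big(1/\Pr[M_T=z]\big).$$
The average over $z$ is at most $16m$. ∎

*Proof of Theorem 7(b).* The product $F\phi_{t,j}$ is a function of $M_{t-1}$ and $\xi_{\ge t}$. Hence
$$\mathbf E[F\Psi]=\mathbf E\Big[F\sum_{t,j}a_j\mu_{t-1,j}\phi_{t,j}\Big].$$
The terms of the inner sum are orthogonal. By Cauchy–Schwarz and Lemma 9,
$$\mathbf E[F\Psi]^2\le\sum_{t,j}a_j^2\sigma_j^2\,\mathbf E\mu_{t-1,j}^2\le\frac{4\Phi}{3N}\sum_t\sum_j\frac{h(\Lambda_j)}{\Lambda_j}\mathbf E\mu_{t-1,j}^2\lesssim m\Phi.\qquad∎$$

### 4.4 Memory Lower Bound for Multiple Passes

Here $j$ ranges over the at most $N^2$ coins with $w_j\ge N^{-2}$. Relabel them so that $a_j\sigma_j^2$ is nondecreasing. Let $K_j$ be the number of flips of coin $j$, and put
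$$b_j=\frac{30\Lambda_j\ln N}{h(\Lambda_j)}\ge10\max\{1,\Lambda_j\}.$$
The Chernoff bound gives $\Pr[K_j>b_j]\le(e\Lambda_j/b_j)^{b_j}$. This is at most $e^{-b_j}$ if $\Lambda_j\ge1$, and at most $(\Lambda_j/e)^{b_j}$ otherwise. In both cases,
$$\Pr[K_j>b_j]\le N^{-30}.\tag{7}$$

We need two lemmas.

**Lemma 10.** Let $S=S_{t,j}$ and $\tau^2=\mathbf ES^2$. Let $\mathbf n_j$ record the numbers of heads and tails of coin $j$ up to time $t$. For any random variable $Y$,
$$\mathbf E\big[\mathbf E[S|Y]^2\big]+\mathbf E\big(\mathbf E[S^2|Y]^{1/2}-\tau\big)^2\lesssim b_jI(\mathbf n_j;Y)+N^{-2}.$$

*Proof.* Let $K$ be the number of flips up to time $t$, and let $S'=S\,\mathbf 1[K\le b_j]$, a function of $\mathbf n_j$. By (7), $\mathbf E(S-S')^2\lesssim N^{-2}$. By the triangle inequality, it suffices to treat $S'$ and $\tau'^2=\mathbf ES'^2$.

Given $K$, the variable $S$ is a sum of $K$ independent centered terms, each bounded by $2$ and of variance at least $1$. Hoeffding's lemma gives $\ln\mathbf Ee^{uS'}\le2b_ju^2$ and $\mathbf E[S^{2i}|K]\le(CK)^ii!$. The latter implies $\mathbf ES'^{2i}\le C^ii!\,b_j^{i-1}\tau'^2$ for $i\ge1$. Summing the exponential series,
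$$\ln\mathbf Ee^{u(S'^2-\tau'^2)}\le2C^2b_j\tau'^2u^2\qquad\text{for }|u|\le1/(2Cb_j).$$

Let $Q$ be the law of $\mathbf n_j$ given a value of $Y$, and let $\delta$ be its divergence from the unconditional law. Optimizing $u$ in (F1) gives
$$(\mathbf E_QS')^2\lesssim b_j\delta,\qquad |\mathbf E_QS'^2-\tau'^2|\lesssim\tau'\sqrt{b_j\delta}+b_j\delta.$$
Since $|\sqrt x-\tau'|\le\min\{|x-\tau'^2|^{1/2},|x-\tau'^2|/\tau'\}$, the second bound implies $((\mathbf E_QS'^2)^{1/2}-\tau')^2\lesssim b_j\delta$. Average over $Y$. ∎

**Lemma 11.** Let vectors $A_j$ and orthonormal vectors $u_j$ lie in one real Hilbert space. Let vectors $B_j$ and orthonormal vectors $v_j$ lie in another. Suppose $0\le d_1\le d_2\le\cdots$ and $\langle A_i,u_j\rangle=0$ for $i<j$. Put $\mathrm{err}(A,u)=1-\|A\|^2+2\|A-u\|^2$. Then
$$\sum_jd_j^2-\Big\|\sum_jd_jA_j\otimes B_j\Big\|^2\le\sum_jd_j^2\big(\mathrm{err}(A_j,u_j)+\mathrm{err}(B_j,v_j)\big).$$

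*Proof.* Let $x_i=\langle A_i,u_i\rangle$ and $o_i=\|A_i\|^2-x_i^2$. Define $x_i',o_i'$ likewise from $B_i,v_i$. Put $T=\sum_id_iA_i\otimes B_i$ and $T'=\sum_jd_ju_j\otimes v_j$.

The nonzero off-diagonal terms of $\langle T,T'\rangle$ have $j<i$, so $d_id_j\le d_i^2$. By Bessel's inequality, $2\sum_{j<i}|\langle A_i,u_j\rangle\langle B_i,v_j\rangle|\le o_i+o_i'$. Therefore
$$\|T\|^2\ge2\langle T,T'\rangle-\|T'\|^2\ge\sum_id_i^2(2x_ix_i'-1-o_i-o_i').$$
Now use $2xx'\ge x^2+x'^2-2(x-1)^2-2(x'-1)^2$ and $\mathrm{err}(A_i,u_i)=1-x_i^2+o_i+2(x_i-1)^2$. ∎

*Proof of Theorem 7(c).* Let $\Pi$ list the states at the ends of the $r$ passes. Let $\mathcal G_t$ consist of $\Pi$ and the $r$ states after position $t$. Let $\mathcal H_t=(\Pi,\xi_{\le t})$, which determines $\mathcal G_t$.

Fixing $\mathcal G_t$ imposes one condition on $\xi_{\le t}$ and a separate condition on $\xi_{>t}$: in every pass, each part must carry a given state to a given state. So the two parts are independent given $\mathcal G_t$.

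Define the martingale increments
$$\Delta_t=\mathbf E[\Psi|\mathcal H_t]-\mathbf E[\Psi|\mathcal H_{t-1}],\qquad y_{t,j}=\mathbf E[S_{N,j}|\mathcal H_t]-\mathbf E[S_{N,j}|\mathcal H_{t-1}].$$
Since $\Pi$ determines $F$,
$$\mathbf E[F\Psi]^2\le\mathbf E\big[\mathbf E[\Psi|\Pi]^2\big]=\mathbf E\Psi^2-\sum_t\mathbf E\Delta_t^2.\tag{8}$$

The statistic $\Psi$ is the sum of a function of $\xi_{<t}$, a function of $\xi_{\ge t}$, and $\sum_ja_jS_{t-1,j}(S_{N,j}-S_{t-1,j})$. By conditional independence, both $y_{t,j}$ and $\Delta_t-\sum_ja_jS_{t-1,j}y_{t,j}$ are functions of $(\mathcal G_{t-1},\xi_t)$. Subtracting from $\Delta_t$ its mean given this pair yields
$$\mathbf E\Delta_t^2\ge\mathbf E\Big(\sum_ja_j\tilde S_{t-1,j}\,y_{t,j}\Big)^2,\qquad \tilde S_{t-1,j}=S_{t-1,j}-\mathbf E[S_{t-1,j}|\mathcal G_{t-1}].$$

Fix $t\ge2$ and a value of $\mathcal G_{t-1}$. The variables
$$A_{t,j}=\frac{\tilde S_{t-1,j}}{\sigma_j\sqrt{t-1}},\qquad B_{t,j}=\frac{y_{t,j}}{\sigma_j}$$
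lie in the conditional $L^2$ spaces of $\xi_{<t}$ and $\xi_t$, respectively. By independence, their products can be identified with tensors. Apply Lemma 11 with $d_j=a_j\sigma_j^2\sqrt{t-1}$ and orthonormal families chosen below. Together with (3) and (8), this gives
$$\mathbf E[F\Psi]^2\le\sum_ja_j^2\sigma_j^2(\mathrm{Past}_j+\mathrm{Future}_j),\tag{9}$$
where
$$\mathrm{Past}_j=\sum_{t\ge2}(t-1)\sigma_j^2\,\mathbf E\,\mathrm{err}(A_{t,j},u_{t,j}),\qquad \mathrm{Future}_j=\sum_{t\ge2}(t-1)\sigma_j^2\,\mathbf E\,\mathrm{err}(B_{t,j},v_{t,j}).$$

**Bounding the past terms.** Write $S=S_{t-1,j}$, $\tau=\sigma_j\sqrt{t-1}$ and $\mathcal G=\mathcal G_{t-1}$. Take the counts $\mathbf n_i$ at time $t-1$, and let $\alpha=\mathbf E[S\mid\mathcal G,\mathbf n_{<j}]$.

Let $u_{t,j}$ be $S-\alpha$, normalized in the conditional $L^2$ norm. If this vector is zero, add a new dimension to the space and use a unit vector in it. The $u_{t,j}$ are orthonormal, orthogonal to constants, and orthogonal to $A_{t,i}$ for $i<j$. Moreover,
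$$\|\tilde S-\tau u_{t,j}\|\le\|S-\tau u_{t,j}\|\le\|\alpha\|+\big|\|S-\alpha\|-\tau\big|\le2\|\alpha\|+\big|\|S\|-\tau\big|.$$

The $t$-th term of $\mathrm{Past}_j$ equals $\mathbf E[\mathbf E[S|\mathcal G]^2]+2\mathbf E\|\tilde S-\tau u_{t,j}\|^2$. Put $\iota_{t,j}=I(\mathbf n_j;\mathcal G,\mathbf n_{<j})$. Lemma 10, with $Y=\mathcal G$ and with $Y=(\mathcal G,\mathbf n_{<j})$, gives
$$\mathrm{Past}_j\lesssim\sum_t(b_j\iota_{t,j}+N^{-2}).\tag{10}$$

By the chain rule,
$$\sum_j\iota_{t,j}=I(\mathbf n;\mathcal G)+\sum_jI(\mathbf n_j;\mathbf n_{<j})\le2rm+\ln(e\sqrt N)\lesssim rm.\tag{11}$$
To justify the bound on the last sum, note that it is at most the divergence of the law of $\mathbf n$ from any product law. Multinomial counts are independent Poisson counts conditioned on their total being $t-1$. That event has probability at least $1/(e\sqrt N)$.

**Bounding the future terms.** Let $P$ be the law of $\xi_t$. Let $\hat P_t$ be its law given $\mathcal H_{t-1}$, which depends only on $\mathcal G_{t-1}$. Represent a function $f$ of $\xi_t$ isometrically by the Euclidean vector $f\sqrt{\hat P_t}$.

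Take $v_{t,j}=\phi_{t,j}\sqrt P/\sigma_j$. These are unit vectors with disjoint supports. Define
$$\nu_{t,j}=\mathbf E[\phi_{t,j}|\mathcal H_{t-1}],\qquad \Gamma_j=\mathbf E\Big(\sum_t|\nu_{t,j}|\Big)^2,$$
$$\kappa_{t,j}=\sum_{x=\pm1}\Big(\sqrt{\hat P_t(j,x)}-\sqrt{P(j,x)}\Big)^2,\qquad \kappa_j=\sum_t\kappa_{t,j}.$$
By (F2) and the chain rule,
$$\sum_j\mathbf E\kappa_j\le\sum_tI(\xi_t;\Pi\mid\xi_{<t})\le rm.\tag{12}$$

For every $s$, orthogonality of martingale increments gives
$$\sum_{t>s}(\sigma_j^2-\mathbf Ey_{t,j}^2)=\mathbf E\big[\mathbf E[S_{N,j}-S_{s,j}\mid\mathcal H_s]^2\big]=\mathbf E\Big[\mathbf E\Big[\sum_{t>s}\nu_{t,j}\,\Big|\,\mathcal H_s\Big]^2\Big]\le\Gamma_j.$$
Summing over $s\ge1$, the terms $1-\|B_{t,j}\|^2$ contribute at most $N\Gamma_j$ to $\mathrm{Future}_j$.

Next, $y_{t,j}=\phi_{t,j}-\nu_{t,j}+g_{t,j}$, where the $g_{t,j}$ are the increments of the Doob martingale of $\sum_s\nu_{s,j}$. Both $\sum_t\mathbf Eg_{t,j}^2$ and $\sum_t\mathbf E\nu_{t,j}^2$ are at most $\Gamma_j$. The triangle inequality gives
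$$\sigma_j\|B_{t,j}-v_{t,j}\|\le2\sqrt{\kappa_{t,j}}+|\nu_{t,j}|+\|g_{t,j}\|.$$
Therefore $\mathrm{Future}_j\lesssim N(\mathbf E\kappa_j+\Gamma_j)$.

It remains to bound $\Gamma_j$. From $|x-y|\le(\sqrt x-\sqrt y)^2+2\sqrt y\,|\sqrt x-\sqrt y|$ we get $|\nu_{t,j}|\le2\kappa_{t,j}+4\sqrt{w_j\kappa_{t,j}}$. Hence $\Gamma_j\lesssim\mathbf E\kappa_j^2+\Lambda_j\mathbf E\kappa_j$.

We also have $\kappa_{t,j}\le w_j+\Pr[C_t=j\mid\mathcal H_{t-1}]$, and $\mathcal H_{t-1}$ determines $\kappa_{s,j}$ for $s\le t$. Thus
$$\mathbf E\kappa_j^2\le2\sum_{s\le t}\mathbf E\big[\kappa_{s,j}(w_j+\mathbf 1[C_t=j])\big]\le2\mathbf E[\kappa_j(\Lambda_j+K_j)]\lesssim b_j\mathbf E\kappa_j+N^{-2}.$$
The last step uses (7), $\kappa_j\le2N$ and $K_j\le N$. We conclude that
$$\mathrm{Future}_j\lesssim N(b_j\mathbf E\kappa_j+N^{-2}).\tag{13}$$

**Combining the bounds.** Substitute (10) and (13) into (9), and use $N\sigma_j^2\le4\Lambda_j/3$ and $b_j\ge1$:
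$$\mathbf E[F\Psi]^2\lesssim\Big(\max_ja_j^2\Lambda_jb_j\Big)\sum_j\Big(\frac1N\sum_t\iota_{t,j}+\mathbf E\kappa_j+N^{-2}\Big).$$
The maximum is $30\Phi\ln N$. By (11) and (12), the sum is $O(rm)$. ∎

## 5 Conclusions and Future Directions

**Exact Multi-pass Tradeoffs.** Theorem 2 leaves a factor $\log N$ in the memory for general $q$. Theorems 1 and 3 show that each end of this range is attained. We do not know the exact tradeoff for two passes, even for $U_n$.

**Sub-logarithmic Memory.** Our algorithms need $C\log N$ bits. The one-pass lower bound holds below this threshold, but we do not know whether it is tight there.

**Closeness Testing.** Our sampling probabilities use the known distribution $q$. It would be interesting to find an adaptive analogue when both distributions are unknown.
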